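\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\begin{document}

\title{PERQ-SGD: Percolation Determines the Link Budgets for Event-Triggered and Compressed Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many bits each link of a network must carry for decentralized training to keep the centralized rate. Give link $e$ a budget of $c_e$ bits per coordinate, and consider the random graph in which $e$ is deleted with probability $2^{-c_e}$. We prove that, up to a constant factor in the budgets, they suffice if and only if this random graph is likely to connect each node to a fixed root. For averaging, the equivalence holds on every $n$-node graph, at every relative error up to $1/\log n$. For smooth non-convex objectives, it characterizes the budgets that permit the rate $O(1/\sqrt{nT})$, provided that every cut has budget at least $\log\log n$. The converse covers all triggering rules and all compressors, and it is matched by a simple algorithm, PERQ-SGD. A ring needs $\Theta(\log n)$ bits per coordinate per round, whereas a constant suffices on every network of isoperimetric dimension greater than one. As a by-product, every infinite graph of isoperimetric dimension greater than one has bond percolation threshold $p_c<1$, which answers the bond version of a question of Benjamini and Schramm.
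\end{abstract}

\section{Introduction}

Communication is a major cost of decentralized training, in which $n$ nodes minimize the average of their losses by exchanging messages over a graph. Singh, Data, George and Diggavi \cite{SDGD19} combined local steps, compression and event-triggered transmission in their algorithm SPARQ-SGD. They showed that these techniques, and the topology, affect only the higher order terms of the convergence rate. Their guarantee is a sufficient condition, expressed through a spectral gap. It does not say how far the traffic on a link can be reduced before the centralized rate is lost, or which property of the graph sets the limit.

Cuts give one limit, since a vector cannot cross a cut that carries much less than one bit per coordinate. There is a second limit: a partial sum that is re-quantized many times accumulates error. Bounds that ignore logarithmic factors cannot see this effect, because $O(\log n)$ bits per coordinate suffice on every graph. It is nevertheless the effect that decides whether a network can work with a few bits per coordinate.

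In this paper, we show that one quantity captures both limits. \emph{A link that carries $c$ bits per coordinate is worth as much as a link of unlimited precision that fails with probability $2^{-\Theta(c)}$.} The links in our model never fail. Percolation appears only in the answer.

\paragraph{Related work.}
SPARQ-SGD builds on CHOCO-SGD \cite{KSJ19}. The lower bounds for compressed non-convex optimization in \cite{HCYY22,Tyu25} assume zero-respecting algorithms and prescribed compressors. The closest work is by Tyurin \cite{Tyu26}, who characterizes the time complexity on graphs with limited bandwidth through minimum cuts. That result holds up to polylogarithmic factors, for zero-respecting methods with data-independent sparsifiers. Unrestricted lower bounds on bits are known for convex problems without a multi-hop topology \cite{AK21,SPCZ25}.

Su and El Gamal \cite{SE10} posed lossy averaging as a rate-distortion problem and proved a cut-set bound. Yang, Grover and Kar \cite{YGK17} showed that distortion accumulates on trees, and found the optimal sum rate on a fixed tree as the distortion tends to zero. Our Fact~\ref{f:acc} is a version of their identity for general graphs. The streaming lower bounds for the coin problem \cite{BGW20,BGL24} add up information over many scales along a line, an idea we also use. Percolation is known to bound the flow of information through \emph{noisy} channels \cite{PW17}.

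Benjamini and Schramm \cite{BS96} asked whether isoperimetric dimension greater than $1$ implies $p_c<1$. The best general results known to us require dimension greater than $4$ \cite{DGRSY20} and greater than $2$ \cite{EST24}. Our proofs also borrow the description of a cut by the edges of a random tree \cite{Kar00,CGVZ13}, light trees of small depth \cite{DES10}, random sampling in network design \cite{GKR03}, and the chain functions of \cite{CDHS20,ACD23}.

\paragraph{Contributions.}
The network is a connected graph $\G=(V,E)$ with $n\geq16$ nodes and a root $o$. We consider the minimization of
\begin{equation}\label{eq:obj}
f(x)=\frac1n\sum_{v\in V}f_v(x),\qquad x\in\R^d,
\end{equation}
where node $v$ has stochastic gradients of $f_v$, and each link has its own budget $c_e\geq0$.
Theorem~\ref{t:avg} characterizes, up to an absolute constant, all budget vectors that permit averaging at a given accuracy. Theorem~\ref{t:opt} gives the same characterization for the centralized non-convex rate, under a condition on the cuts. Neither converse restricts the content or the timing of messages. Theorem~\ref{t:iso} is an isoperimetric sufficient condition that does not need the $\log\log n$ condition on the cuts, and Corollary~\ref{c:bs} is its consequence for infinite graphs.

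\paragraph{Paper organization.}
Section~\ref{s:alg} presents the algorithm and Section~\ref{s:main} the results. Section~\ref{s:out} derives them from seven lemmas, which are proved in full in the appendix. Section~\ref{s:ex} works out examples.

\section{Our Algorithm: PERQ-SGD}\label{s:alg}

The algorithm has two ingredients, a routing structure and a quantizer. Throughout, $\log$ is to base $2$, and $C$ denotes a sufficiently large absolute constant.

\begin{definition}[Plan]
A \emph{plan} is a tree on the node set $V$, rooted at $o$, whose arcs need not be edges of $\G$. Each arc $a$ has an integer rate $R_a\geq1$ and a route, which is a simple path in $\G$ between its endpoints. We require that $\sum_a2^{-R_a}\leq1$ along the tree path from each node to $o$. The \emph{load} of an edge is the sum of the rates of the arcs routed through it. Budgets $c$ \emph{support plans} if some random plan has expected load at most $c_e$ on every edge $e$.
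\end{definition}

\begin{definition}[Quantizer, after \cite{AGL17}]
Fix $\vartheta>0$. For $s\in\R^d$, let $i\geq0$ be the least integer such that $\delta=2^i\vartheta/\sqrt d$ satisfies $d\delta^2\geq2^{-R-5}\|s\|^2$. The vector $\C_R(s)$ is obtained by unbiased random rounding of each coordinate to a neighboring multiple of $\delta$.
\end{definition}

The rounding has variance at most $d\delta^2/4$, so
\begin{equation}\label{eq:quant}
\E\,\C_R(s)=s,\qquad \E\|\C_R(s)-s\|^2\leq2^{-R-5}\|s\|^2+\vartheta^2 .
\end{equation}
The integers $\C_R(s)/\delta$ have mean square $O(2^R)$. An Elias code therefore describes $\C_R(s)$ with $O(dR+\log(i+2))$ bits.

\begin{algorithm}[ht]
\caption{PERQ-SGD: PERcolation-budgeted Quantized SGD}\label{alg}
\begin{algorithmic}[1]
\STATE Given a distribution on plans and parameters $N,H,\eta,\vartheta$, set $x^0=0$, $\hat g=0$, and $h_v=0$ for all $v$
\FOR{$k=0$ {\bf to} $\lceil N\rceil-1$}
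\STATE Each node $v$ averages $H$ stochastic gradients at $x^k$, obtaining $g_v^k$
\STATE Draw a fresh plan from shared randomness
\FOR{each node $v$, from the leaves to the root}
\STATE $s_v:=g_v^k-h_v+\sum_{u\text{ child of }v}m_u$
\STATE If $v\neq o$, let $m_v:=\C_R(s_v)$, where $R$ is the rate of the arc above $v$, and send it along that arc unless it is zero. If $v=o$, let $m_o:=s_o$
\STATE $h_v:=g_v^k+m_v-s_v$
\ENDFOR
\STATE The root sets $\hat g:=\hat g+s_o/n$ and sends $u^k:=\C_1(\hat g)$ down the tree
\STATE Every node sets $x^{k+1}:=x^k-\eta u^k$
\ENDFOR
\STATE Output $x^k$ for a uniformly random $k<\lceil N\rceil$
\end{algorithmic}
\end{algorithm}

As in \cite{KSJ19,SDGD19}, nodes compress differences. The vector $h_v$ is the total that node $v$ has contributed so far, and $\hat g=\frac1n\sum_vh_v$ after every round. No state is attached to links, so the tree can change between rounds.

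\section{Main Results}\label{s:main}

For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one endpoint in $A$, and let $c(\partial A)$ be their total budget. Under $\Pp_c$, each edge $e$ is independently \emph{closed} with probability $2^{-c_e}$, and \emph{open} otherwise. Define
\[
\lambda(c)=\min_{\emptyset\neq A\subsetneq V}c(\partial A),\qquad
Q(c)=\max_{v\in V}\Pp_c(\text{no open path joins $v$ to $o$}).
\]
Then $Q(c)\geq2^{-\lambda(c)}$. Superposing independent copies gives $Q(kc)\leq Q(c)^k$ for integers $k\geq1$.

We begin with averaging, which is problem \eqref{eq:obj} for quadratics with identity Hessian. The nodes hold independent vectors $X_v\sim\mathcal N(0,I_d)$. For known weights $w_v\geq0$, not all zero, the root must estimate
\[
S=\sum_v\sqrt{w_v}\,X_v .
\]
A \emph{summation protocol} may use private and shared randomness and any finite number of exchanges. Its cost on $e$ is the entropy $\Hh(\Pi_e)$, given the shared randomness, of the transcript $\Pi_e$ of that link, including the timing of messages. Budgets $c$ \emph{achieve distortion $\alpha$} if for every $w$ there is a protocol with $\Hh(\Pi_e)\leq c_ed$ for all $e$, whose estimate satisfies $\E\|\hat S-S\|^2\leq\alpha\,\E\|S\|^2$.

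\begin{theorem}[Averaging]\label{t:avg}
For every graph, every $d\geq1$, all budgets $c$ and every $0<\alpha\leq1/\log n$, the following hold.
{\sf(i)} If $Q(c)\leq\alpha$, then $Cc$ achieves distortion $\alpha$.
{\sf(ii)} If $c$ achieves distortion $\alpha$, then $Q(Cc)\leq\alpha$.
\end{theorem}

For non-convex objectives we use the following model.

\paragraph{Assumptions.}
{\sf(i)} {\bf Smoothness:} $\nabla f_v$ is $L_v$-Lipschitz, and $\frac1n\sum_vL_v\leq L$.
{\sf(ii)} {\bf Bounded variance:} the stochastic gradients at $v$ are unbiased with variance at most $\sigma_v^2$, and $\frac1n\sum_v\sigma_v^2\leq\sigma^2$. Every query uses an independent sample.
{\sf(iii)} {\bf Initial gap:} $\Delta_v:=f_v(0)-\inf f_v$ satisfies $\frac1n\sum_v\Delta_v\leq\Delta$.

\smallskip
An optimization protocol runs for $T$ iterations. In each one, every node queries a stochastic gradient at a point of its choice. It then sends arbitrary bit strings to any of its neighbors, or stays silent. Its decisions may depend on everything it has seen and on private and shared randomness. Each message is charged its length plus a header of $\log(nT)$ bits, which accounts for the information in its timing and destination. Finally the root outputs $\hat x$. Put
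\[
\epsilon^2=\sigma\sqrt{\frac{L\Delta}{nT}},\qquad N=\frac{L\Delta}{\epsilon^2}=\frac{\sqrt{nTL\Delta}}{\sigma}.
\]
Here $\epsilon^2$ is the centralized rate, and $N$ is the number of rounds that mini-batch SGD uses to reach it. A protocol is \emph{$K$-efficient with budgets $c$} if, on every instance satisfying the assumptions, $\E\|\nabla f(\hat x)\|^2\leq K\epsilon^2$ and the expected charge on each link $e$ is at most $c_edN$.

\begin{theorem}[Smooth and non-convex objectives]\label{t:opt}
Suppose that $\lambda(c)\geq\log\log n$.

{\sf(i)} Let $1\leq N\leq T/(16n^2)$ and $d\geq\log(nT)$. If $Q(c)\leq1/2$, then PERQ-SGD, with a suitable distribution on plans, is $C$-efficient with budgets $Cc$.

{\sf(ii)} For every $K\geq1$ there is a constant $C_K$ with the following property. Let $C_K\leq N\leq T$ and $d\geq C_KN\log(nT)$. If any protocol is $K$-efficient with budgets $c$, then $Q(C_Kc)\leq1/2$.
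\end{theorem}

\begin{corollary}\label{c:unif}
Let $\G$ have edge connectivity $\nu$, and let $t(\G)$ be the least common budget $t$ with $Q(t,\dots,t)\leq1/2$. Let $b_K(\G)$ be the infimum of the common budgets of $K$-efficient protocols. If $K\geq C$ and $N,T,d$ satisfy the conditions of both parts of Theorem~\ref{t:opt}, then
\[
b_K(\G)+\frac{\log\log n}{\nu}=\Theta_K\Big(t(\G)+\frac{\log\log n}{\nu}\Big).
\]
\end{corollary}

This follows by adding $(\log\log n)/\nu$ to every budget.

\begin{remark}
Since $N$ grows as $\sqrt T$, the conditions on $N$ hold for all large $T$. In this range and in high dimension, no combination of local steps, compression, network coding and event-triggering improves on PERQ-SGD by more than a constant factor, and this holds on all links simultaneously. The assumptions bound averages over the nodes. Thus the budgets must work however the data are spread over the network, and the converse uses this freedom.
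\end{remark}

The next result applies also when some cuts have only a constant budget.

\begin{theorem}[Isoperimetric condition]\label{t:iso}
Let $\psi(s)=\min\{c(\partial A):s\leq|A|\leq n-s\}$, with $\min\emptyset=\infty$. If
\[
\sum_{k\geq0}\frac1{\psi(2^k)}\leq1,
\]
then $Q(Cc)\leq1/2$. Moreover, for $N,T,d$ as in Theorem~\ref{t:opt}{\sf(i)}, PERQ-SGD is $C$-efficient with budgets $Cc$.
\end{theorem}

\begin{corollary}\label{c:bs}
For an infinite, connected, locally finite graph, let $\psi(s)=\inf\{|\partial A|:s\leq|A|<\infty\}$. If $\Sigma:=\sum_{k\geq0}1/\psi(2^k)$ is finite, then bond percolation has $p_c\leq1-2^{-C\Sigma}<1$. In particular, $p_c<1$ whenever $\psi(s)=\Omega(s^\gamma)$ for some $\gamma>0$.
\end{corollary}

\begin{proof}
Merge all nodes outside a large finite set into one root. Give every edge budget $\Sigma$, adding the budgets of parallel edges. Theorem~\ref{t:iso} applies, because the side of a cut that avoids the root is a finite set of the original graph. So at $p=1-2^{-C\Sigma}$, a fixed node is joined to the complement of each finite set with probability at least $1/2$. Let the finite set exhaust the graph.
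\end{proof}

\section{Proof Outlines}\label{proof-outlines}\label{s:out}

We compare both communication and percolation with plans. First we show that plans are sufficient for both. Then we show, by duality, that both require plans.

\subsection{Plans are sufficient}

\begin{lemma}[Aggregation]\label{l:agg}
Fix a plan with $\sum_a2^{-R_a}\leq\kappa\leq1$ along every path to the root. Let the inputs $y_v$ satisfy $\E\|\sum_{v\in A}y_v\|^2\leq\mu(A)$ for all $A$, where $\mu$ is a measure on $V$. Run lines 6 and 7 of Algorithm~\ref{alg} with $y_v$ in place of $g_v^k-h_v$, and put $e_v=m_v-s_v$. Then the $e_v$ are martingale differences, $s_o=\sum_vy_v+\sum_ve_v$, and
\[
\sum_v\E\|e_v\|^2\leq\frac{\kappa\,\mu(V)}{16}+2n\vartheta^2 .
\]
\end{lemma}

\begin{lemma}[Convergence]\label{l:conv}
Suppose that $c$ supports plans, $1\leq N\leq T/(16n^2)$ and $d\geq\log(nT)$. With $H=\lceil T/(4N)\rceil$, $\eta=1/(8L)$ and $\vartheta=\epsilon$, PERQ-SGD is $C$-efficient with budgets $Cc$.
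\end{lemma}

\begin{lemma}[Plans percolate]\label{l:perc}
If $c$ supports plans, then $\lambda(c)\geq1$ and $Q(16c)\leq2^{-\lambda(c)}$.
\end{lemma}

Lemma~\ref{l:perc} reads $2^{-R_a}$ as a probability. It uses these probabilities to guess a closed cut one tree arc at a time, with open edges pointing to the mistakes in the current guess.

\subsection{Plans are necessary}

Give the edges prices $\ell_e>0$, and let $\dist$ be the resulting path metric. The \emph{price} of a plan is $\sum_aR_a\dist(a)$, where $\dist(a)$ is the distance between the endpoints of $a$. By Fact~\ref{f:dual}, $c$ supports plans if for every $\ell$ some plan has price at most $\ell\cdot c$. Let $\tau$ be the weight of a minimum spanning tree (MST). We may lower each $\ell_e$ to the distance between its endpoints and then rescale. So we assume $\ell_e\leq\tau=n$.

Fix $0<\beta\leq1/10$ and $\lambda\geq\log\log n$. Let $q$ be the least power of two above $2^{18}/\beta^2$, and let $b=\lceil16\lambda/\beta^4\rceil$. Put $s_k=q^k$ for $0\leq k\leq k^*:=\lfloor\log_qn\rfloor$.

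Consider a $1$-Lipschitz function $\phi:V\to\R$ and a shift $z\in[0,s_{k^*})$. A \emph{$k$-slab} is a set $\{a<\phi\leq a+s_k\}$ with $a\in z+s_k\mathbb Z$. A \emph{$k$-cell} is a connected component of a $k$-slab, using only edges with $\ell_e<s_k$. Each $k$-cell is a union of $(k-1)$-cells. Cells at different levels are counted separately, and we write $s(A)=s_k$. For $k\geq1$, the \emph{core} of a $k$-cell is
\[
A^\circ=A\cap\{a+s_{k-1}<\phi\leq a+s_k-s_{k-1}\}.
\]
Given weights $w$, a cell with $k\geq1$ is \emph{good} if $o\notin A$, $w(A)>0$ and $w(A\setminus A^\circ)\leq\beta w(A)$.

\begin{lemma}[A cheap plan or many good cells]\label{l:geo}
For all prices there are a $1$-Lipschitz $\phi$ and weights $w$, of total $W\geq0$, with the following properties.

{\sf(a)} Some plan with all rates equal to $3b\log q$ has price $O_\beta(b(\tau+W))$.

{\sf(b)} If $W\geq\tau$, then for every shift and every $U\subseteq V$,
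\[
\sum_{A\text{ good},\ A\cap U\neq\emptyset}s(A)\geq b\,\big(w(U)-\beta W\big).
\]
\end{lemma}

Each good cell $A$ forces a cost of order $s(A)$ in both problems. These costs add up over levels because all cells come from the single function $\phi$. In the next two lemmas, $w$ is given by Lemma~\ref{l:geo} and $W\geq\tau$. We write $Y_v$ for everything that node $v$ sees, and define the \emph{efficiency} of a summation protocol as $\E\|\E[S\mid Y_o]\|^2/\E\|S\|^2$.

\begin{lemma}[Price of percolation]\label{l:pp}
If $Q(c)\leq1/8$, then $bW=O_\beta(\ell\cdot c)$.
\end{lemma}

\begin{lemma}[Price of information]\label{l:pi}
Every summation protocol for $w$ in dimension $d$ has efficiency at most
\[
5\beta+\frac{8}{\beta\,d\,bW}\sum_e\ell_e\Hh(\Pi_e).
\]
\end{lemma}

The last lemma shows that an efficient optimizer must compute the sum of its gradient noise about $N$ times.

\begin{lemma}[Optimization forces summation]\label{l:red}
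For every $K\geq1$ there is $\gamma_K\in(0,1)$ with the following property. Suppose that $N,T,d$ are as in Theorem~\ref{t:opt}{\sf(ii)} and that some protocol is $K$-efficient with budgets $c$. Then for all prices and weights there is a summation protocol, in some dimension $p$, with efficiency at least $\gamma_K$ and $\sum_e\ell_e\Hh(\Pi_e)=O_K(p(\ell\cdot c+\tau))$.
\end{lemma}

If $\lambda(c)\geq\lambda$, then Fact~\ref{f:mst} gives $b\tau=O_\beta(\ell\cdot c)$. So Lemma~\ref{l:geo}{\sf(a)} and Fact~\ref{f:dual} yield the following criterion.

\begin{quote}
$(\star)$ Suppose that $\lambda(c)\geq\lambda$, and that $bW\leq C'\,\ell\cdot c$ for all prices with $W\geq\tau$. Then a multiple of $c$, depending only on $\beta$ and $C'$, supports plans whose rates are all at least $\lambda$.
\end{quote}

\subsection{Proof of Theorem~\ref{t:avg}}

Take $\beta=1/10$ and $\lambda=\log(1/\alpha)$.

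{\sf(i)} We have $\lambda(c)\geq\lambda$ and $Q(3c)\leq1/8$, so Lemma~\ref{l:pp} verifies $(\star)$. Doubling the rates gives $\kappa\leq2^{-\lambda}=\alpha$. Apply Lemma~\ref{l:agg} with $\mu=d\,w$ and $\vartheta^2=\alpha\mu(V)/(4n)$, where $w$ now denotes the given weights of the sum. The distortion is at most $\alpha$. Use a fixed schedule and prefix-free messages, so that entropy is at most expected length. The message on arc $a$ has expected length $O(dR_a+\log\log(n/\alpha))=O(dR_a)$.

{\sf(ii)} Let $o\notin A$, and put all the weight on one node $v\in A$. Facts~\ref{f:cut} and~\ref{f:gauss} give $d\,c(\partial A)\geq I(X_v;\hat S)\geq d\lambda/2$. Hence $\lambda(2c)\geq\lambda$. For the weights of Lemma~\ref{l:geo}, some protocol within the budgets has efficiency at least $3/4$. Lemma~\ref{l:pi} then gives $bW=O(\ell\cdot c)$. Apply $(\star)$ to $2c$, and then Lemma~\ref{l:perc}. \qed

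\subsection{Proof of Theorem~\ref{t:opt}}

Take $\lambda=\log\log n$. For {\sf(i)}, take $\beta=1/10$ and apply Lemma~\ref{l:pp} to $3c$. Then use $(\star)$ and Lemma~\ref{l:conv}.

For {\sf(ii)}, take $\beta=\gamma_K/10$. When $W\geq\tau$, Lemmas~\ref{l:pi} and~\ref{l:red} give $bW=O_K(\ell\cdot c+\tau)=O_K(\ell\cdot c)$. Then use $(\star)$ and Lemma~\ref{l:perc}. \qed

\smallskip
Theorem~\ref{t:iso} follows from a direct construction of cheap plans, given in Appendix~\ref{a:iso}.

\section{Examples}\label{s:ex}

All links have the same budget in this section.

$\bullet$ {\bf Rings.} The node opposite the root is cut off when both arcs contain a closed edge, so $t(\G)=\Theta(\log n)$. With $L,\Delta,\sigma$ fixed, Corollary~\ref{c:unif} shows that $\Theta(d\sqrt{nT}\log n)$ bits per link are necessary and sufficient. For comparison, suppose that a message with compression parameter $\omega$ costs of order $\omega d$ bits. Then the guarantee of \cite[Corollary~2]{SDGD19} reaches the centralized rate with order $d(nT)^{3/4}$ bits per link times the inverse spectral gap.

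$\bullet$ {\bf Thin tori.} On the $a\times m$ torus with $3\leq a\leq m$, sets with $|A|\leq n/2$ have $|\partial A|=\Omega(\min\{\sqrt{|A|},a\})$. By Theorem~\ref{t:iso}, a budget of $O(1+(\log n)/a)$ suffices. Thus width $\log n$ already gives a constant budget, although the spectral gap is only of order $(\log n)^2/n^2$.

$\bullet$ {\bf Expanders.} If $|\partial A|\geq h|A|$ whenever $|A|\leq n/2$, a budget of $O(1/h)$ suffices. This supports the suggestion in \cite{SDGD19} to use expanders. Attaching one pendant path of length $n^{0.01}$ raises $t(\G)$ to $\Theta(\log n)$, even though the spectral gap of a bounded-degree expander remains far larger than that of the thin torus.

\section{Conclusion}

The link budgets that decentralized training needs are, up to a constant, those at which the network percolates. Quantized aggregation along a random tree attains them. Two questions remain open here. We do not know whether Theorem~\ref{t:opt} holds without the condition $\lambda(c)\geq\log\log n$, and Theorem~\ref{t:iso} is only a sufficient condition in that range. We have also not characterized the budgets for one fixed placement of the data, which can be smaller than the worst case.

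\appendix

\section{Some Helpful Facts}

\subsection{Trees and duality}

A \emph{$t$-cluster} of a finite metric space is a component of the graph that joins points at distance at most $t$.

\begin{fact}\label{f:mst}
Fix a nonempty set of roots, and let $\kappa(t)$ count the $t$-clusters that contain no root. The lightest forest that joins every point to a root has weight $\int_0^\infty\kappa(t)\,dt$. Moreover, $\tau\lambda(c)\leq2\,\ell\cdot c$. If $m\geq2$ nodes are pairwise at distance at least $s$, then $\tau\geq ms/2$.
\end{fact}

\begin{proof}
The formula is Kruskal's algorithm. Edges between $t$-clusters have price above $t$, so $\kappa(t)\lambda(c)\leq2\sum_{\ell_e>t}c_e$. Integrate over $t$. For the last claim, depth-first search of the MST gives a tour of length at most $2\tau$.
\end{proof}

\begin{fact}\label{f:dual}
Fix a finite set of allowed rates. If for every $\ell>0$ some plan has price at most $\ell\cdot c$, then $c$ supports plans with these rates.
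\end{fact}

\begin{proof}
With shortest routes, the price is the inner product of $\ell$ with the load vector. There are finitely many plans, so the hypothesis extends to $\ell\geq0$. Apply the minimax theorem.
\end{proof}

\subsection{Information}

Consider a summation protocol with its shared randomness fixed. For $A\subseteq V$, write $X_A$ and $Y_A$ for the inputs and views of its nodes, and put $S_A=\sum_{v\in A}\sqrt{w_v}X_v$.

\begin{fact}\label{f:cut}
$Y_A$ and $Y_{V\setminus A}$ are independent given $\Pi_{\partial A}$.
\end{fact}

\begin{proof}
A given transcript on $\partial A$ occurs exactly when each side, fed the other side's part of it, produces its own part. This is a product event in the independent inputs and private randomness of the two sides. On it, the views of each side are functions of that side's own variables.
\end{proof}

\begin{fact}[Gaussian rate-distortion bound]\label{f:gauss}
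For $X\sim\mathcal N(0,I_d)$ and any $Y$, we have $I(X;Y)\geq\frac d2\log\big(d/\E\|X-\E[X\mid Y]\|^2\big)$. In particular, $\E\|\E[X\mid Y]\|^2\leq2I(X;Y)$.
\end{fact}

\begin{fact}\label{f:acc}
Let $g(A)=\frac1d\E\|\E[S_A\mid\Pi_{\partial A}]\|^2$. If the sets $A_i$ are disjoint and avoid $o$, then
\[
\tfrac1d\,\E\|\E[S\mid Y_o]\|^2\leq\sum_ig(A_i)+w\Big(V\setminus\bigcup_iA_i\Big).
\]
\end{fact}

\begin{proof}
By Fact~\ref{f:cut}, $D_i=S_{A_i}-\E[S_{A_i}\mid\Pi_{\partial A_i}]$ is orthogonal to all functions of $Y_{V\setminus A_i}$. So the $D_i$ are orthogonal to each other, and $\E\langle S-\E[S\mid Y_o],D_i\rangle=\E\|D_i\|^2$. Bessel's inequality gives
\[
\E\|S-\E[S\mid Y_o]\|^2\geq\sum_i\E\|D_i\|^2=d\sum_i\big(w(A_i)-g(A_i)\big).
\]
Subtract this from $\E\|S\|^2=d\,w(V)$.
\end{proof}

\section{Omitted Details from Sections~\ref{s:main} and~\ref{s:out}}

\subsection{Proofs of Lemmas~\ref{l:agg} and~\ref{l:conv}}

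\begin{proof}[Proof of Lemma~\ref{l:agg}]
Let $T_v$ be the subtree of $v$. By induction, $s_v=\sum_{u\in T_v}y_u+\sum_{u\in T_v\setminus\{v\}}e_u$. Each error has mean zero given the inputs and the earlier errors. Hence $\E\|s_v\|^2\leq\sum_{u\in T_v}(\mu(u)+\E\|e_u\|^2)$. Insert this in \eqref{eq:quant} and sum over $v\neq o$. Each node $u$ is counted with total coefficient at most $\kappa/32$. So $\mathcal E=\sum_v\E\|e_v\|^2$ satisfies $\mathcal E\leq\frac\kappa{32}(\mu(V)+\mathcal E)+n\vartheta^2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:conv}]
A round takes at most $H+2n^2$ iterations, so all rounds fit within $T$. The average of the $g_v^k$ has variance at most $\sigma^2/(nH)\leq4\epsilon^2$. Put
\[
F_k=\E\|\nabla f(x^k)\|^2,\qquad G_k=\E\|u^k\|^2,\qquad \mathcal E_k=n^{-2}\sum_v\E\|e_v^k\|^2 .
\]
In round $k$ we have $\hat g=\frac1n\sum_v(g_v^k+e_v^k)$. So $u^k$ is conditionally unbiased for $\nabla f(x^k)$, and
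\begin{equation}\label{eq:G}
G_k\leq2(F_k+4\epsilon^2+\mathcal E_k)+\epsilon^2 .
\end{equation}

For $k\geq1$, the input $g_v^k-g_v^{k-1}-e_v^{k-1}$ is a sum of four terms: a change of the true gradient, two sampling errors, and an old quantization error. Each of the last three is orthogonal across nodes. For the first,
\[
\Big\|\sum_{v\in A}\big(\nabla f_v(x^k)-\nabla f_v(x^{k-1})\big)\Big\|^2\leq nL\eta^2\|u^{k-1}\|^2\sum_{v\in A}L_v .
\]
The new plan is independent of the inputs. So Lemma~\ref{l:agg} applies with $\mu(V)\leq4n^2(G_{k-1}/64+8\epsilon^2+\mathcal E_{k-1})$, and
\[
\mathcal E_k\leq G_{k-1}/256+\mathcal E_{k-1}/4+4\epsilon^2 .
\]
For $k=0$, the bound $\|\nabla f_v(0)\|^2\leq2L_v\Delta_v$ gives $\|\sum_{v\in A}\nabla f_v(0)\|^2\leq2nL\sum_{v\in A}\Delta_v$. Hence $\mathcal E_0=O(L\Delta)$.

Since $N\epsilon^2=L\Delta$, summing gives $\sum\mathcal E_k\leq\sum G_k/192+O(L\Delta)$. Then \eqref{eq:G} gives $\sum G_k\leq3\sum F_k+O(L\Delta)$. Smoothness gives $\sum F_k\leq8L\Delta+\sum G_k/16$. Therefore all three sums are $O(L\Delta)$, and $\E\|\nabla f(\hat x)\|^2=O(\epsilon^2)$.

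For each fixed choice of the current plan, every quantized vector has second moment $O(n^2N\epsilon^2)$. Its exponent $i$, its header and an arc identifier cost $O(\log(nT))=O(d)$ bits in expectation. So an arc costs $O(dR_a)$ bits on each edge of its route in each round.
\end{proof}

\subsection{Proof of Lemma~\ref{l:perc}}

For $A\subseteq V$, let $F(A)$ be the set of arcs of the plan with exactly one endpoint in $A$, and let $R(A)$ be their total rate. Each of their routes uses an edge of $\partial A$. Hence $\E R(A)\leq c(\partial A)$, and in particular $\lambda(c)\geq1$.

Fix $v\neq o$. Sample a configuration from $\Pp_{16c}$ and an independent plan. For a set $F$ of arcs, let $A_F$ be the set of nodes whose tree path to $o$ contains an odd number of arcs of $F$. If $o\notin A$, then $A_{F(A)}=A$. Start with $F=\emptyset$ and repeat the following steps.
\begin{enumerate}
\item If $v\notin A_F$, set $x=v$. Otherwise inspect the edges of $\partial A_F$ in a fixed order until an open one is found, and let $x$ be a uniformly random endpoint of it. If all of them are closed, stop with \emph{success}.
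\item Choose an arc $a$ on the tree path from $x$ to $o$ with probability $2^{-R_a}$, and add it to $F$. If no arc is chosen, or it is already in $F$, stop with failure.
\end{enumerate}

Start with $Z=1$. When an edge $e$ is inspected for the first time, multiply $Z$ by $2^{8c_e}$ if it is closed and by $1/2$ if it is open. With $y=2^{-8c_e}$, this factor has mean $y+(1-y^2)/2\leq1$. So the final value satisfies $\E Z\leq1$.

Now fix a configuration in which $v$ is not joined to $o$. Among the sets with $v\in A$, $o\notin A$ and $\partial A$ closed, fix one that minimizes $k:=c(\partial A)$. By Markov's inequality, the plan has $R(A)\leq2k$ with probability at least $1/2$. Fix such a plan.

Suppose that $F\subseteq F(A)$ and that step 1 does not stop. We claim that step 1 can select a node $x$ in the symmetric difference of $A$ and $A_F$. If $v\notin A_F$, then $v$ is such a node. Otherwise the open edge found crosses $A_F$ but not $A$, so one of its endpoints is. By parity, the tree path from $x$ then contains an arc of $F(A)\setminus F$.

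So there is a sequence of choices that keeps $F\subseteq F(A)$ and ends in success. Its probability is at least $\prod_{a\in F(A)}2^{-R_a-1}\geq2^{-4k}$. At its end, $\partial A_F$ is a closed cut separating $v$ from $o$, and all its edges have been inspected. By minimality, $c(\partial A_F)\geq k$. At most $|F|\leq2k$ open edges were inspected, so $Z\geq2^{8k-2k}$. Since $k\geq\lambda(c)$,
\[
1\geq\E Z\geq\tfrac12\,2^{2\lambda(c)}\,\Pp_{16c}(v\text{ is not joined to }o).
\]
The lemma follows because $\lambda(c)\geq1$. \qed

\subsection{Proof of Lemma~\ref{l:geo}}

Put $\Lambda=q^{2b}$, $r_j=\Lambda^j$ and $\rho_j=r_j/8$. Let $J$ be the least integer with $r_J>n$. Then $J\leq\log n$, so $b\geq16\beta^{-4}\ln J$ and $q^{b-1}\geq J$.

Let $V_{-1}=V$. For $0\leq j\leq J$, let $V_j$ be a maximal subset of $V_{j-1}$ that contains $o$ and has pairwise distances at least $r_j$. Each point of $V_{j-1}$ is within $r_j$ of $V_j$, each node is within $2r_j$ of $V_j$, and $V_J=\{o\}$.

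For $1\leq j<J$ and $u\in V_j\setminus\{o\}$, follow the MST from $u$ toward $o$ until the first node at distance more than $\rho_j$ from $u$. Call $u$ \emph{$j$-fine} if the edges longer than $r_{j-1}$ on this path have total length at most $\rho_j/1000$. Let $P_j$ be the number of $j$-fine points, and put
\[
W_j=2^{-15}r_jP_j,\qquad W=\sum_jW_j .
\]

\paragraph{Step 1: the plan.}
If $u$ is not $j$-fine, then the edges longer than $r_{j-1}$ on its path satisfy $\sum\min\{\ell_e,\rho_j\}\geq\rho_j/1000$. For each $j$, an edge lies on at most two of these paths, because it has an endpoint within $\rho_j$ of the start. Also $\sum_{j:\,r_{j-1}<\ell_e}\min\{\ell_e,\rho_j\}\leq2\ell_e$. So the points that are not fine contribute $O(\tau)$ to the following sum, as does the term $j=0$:
\begin{equation}\label{eq:nets}
\sum_{j\geq0}r_j(|V_j|-1)=O(\tau+W).
\end{equation}

Let $m_j$ be the weight of the lightest forest on $V_j$ that joins each point to $V_{j+1}$. Use the integral of Fact~\ref{f:mst}, whose integrand vanishes for $t\geq r_{j+1}$. The range $t\leq8r_j$ contributes at most $8r_j(|V_j|-1)$. For $t\geq8r_j$, two points of $V_j$ in the same $(t/2)$-cluster of $V$ lie in the same $t$-cluster of $V_j$: move each node of a connecting chain to a nearest point of $V_j$. So the disjoint ranges $8r_j\leq t<r_{j+1}$ contribute at most $2\tau$ in total. By \eqref{eq:nets}, $\sum_jm_j=O(\tau+W)$.

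List each tree of the $j$th forest in depth-first order from its root. Link each point to its predecessor, except that every $\Lambda$th point is linked to a nearest point of $V_{j+1}$. Such a link has length at most $\Lambda r_j$, which is at most the length of the preceding $\Lambda$ steps. The new forest has weight at most $4m_j$ and depth at most $\Lambda$.

Finally, link each node outside $V_0$ to a nearest point of $V_0$, at total length at most $n=\tau$. The union is a tree of weight $O(\tau+W)$ and depth at most $1+J\Lambda\leq q^{3b}$. With all rates equal to $3b\log q$, it is a plan. This proves {\sf(a)}.

\paragraph{Step 2: one function that varies near every fine point.}
Start with $\varphi=0$, and process $j=J-1,\dots,1$ in this order. The \emph{variation} on an edge is the absolute difference of $\varphi$ at its endpoints. We maintain that, before stage $j$, the variation is at most $\ell_e$ whenever $\ell_e\leq r_j$.

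In stage $j$, write $\rho=\rho_j$. Call an edge \emph{short} if $\ell_e\leq r_{j-1}$, and \emph{medium} if $r_{j-1}<\ell_e\leq r_j$. Give short edges length $\ell'_e=\ell_e$ and medium edges length $\ell'_e=32\ell_e$, and delete the other edges. Let $\dist'$ be the resulting path metric. For $j$-fine $u$, the balls $B_u=\{\dist'(u,\cdot)\leq\rho\}$ are disjoint. Call $u$ \emph{flat} if $|\varphi(x)-\varphi(u)|<\rho/4$ on $B_u$. For each flat $u$, replace $\varphi$ on $B_u$ by
\[
\max\{\varphi(x),\ \varphi(u)+\rho/2-\dist'(u,x)\}.
\]
If this raises the value at $x$, it does so by less than $3\rho/4-\dist'(u,x)$.

A short or medium edge inside $B_u$ now has variation at most $\ell'_e$. If such an edge leaves $B_u$ from a raised node $x$, then $\ell'_e>\rho-\dist'(u,x)>\rho/4$. So it is medium, and the raise is less than $\ell'_e$. Hence short edges keep variation at most $\ell_e$, which maintains the invariant, and medium edges have variation at most $33\ell_e$. All later stages together raise a value by at most $r_{j-1}/4$. So in the end every edge has variation at most $34\ell_e$. Put $\phi=\varphi/34$.

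We claim that, for the final $\varphi$, each $B_u$ contains a path whose endpoint values differ by at least $\rho/8$, and whose medium edges have total variation at most $\rho/16$.
\begin{itemize}
\item If $u$ was not flat, take a $\dist'$-geodesic to a node that witnesses this. Its medium edges have total price at most $\rho/32$. They are unchanged in stage $j$, so each ends with variation at most $2\ell_e$.
\item If $u$ was flat, follow its MST path up to the last node $x$ before it first leaves $B_u$. The medium edges have total variation at most $34\rho/1000$. The next edge has $\ell'_e\leq\rho/4$, so $x$ was not raised in stage $j$, whereas $u$ was raised by $\rho/2$.
\end{itemize}
In both cases the endpoint values differ by at least $\rho/4$ after stage $j$, and so by at least $\rho/8$ in the end.

The short edges of this path therefore sweep a set of $\phi$-values of measure at least $\rho/544$. Choose a maximal set of nodes of the path whose $\phi$-values are pairwise at least $r_{j-1}$ apart. Every swept value is within $2r_{j-1}$ of a chosen one. So there are at least $\rho/(2176\,r_{j-1})\geq2^{-15}\Lambda$ chosen nodes. Keep exactly $2^{-15}\Lambda$ of them and call them the \emph{leg} of $u$.

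Let $\mu_j$ give mass $r_{j-1}$ to each node in the leg of a $j$-fine point, and let $w=\sum_j\mu_j$. Then $\mu_j(V)=W_j$ and $w(V)=W$.

\paragraph{Step 3: most cells are good.}
Assume $W\geq\tau$. Assign to $j$ the $b$ levels $k$ with $2b(j-1)<k\leq2b(j-1)+b$. For these levels, $r_{j-1}\leq s_{k-1}$ and $s_k\leq r_jq^{-b}$. Give a $k$-cell $A$ the \emph{credit} $\mu_j(A)$. The cells that meet a set $U$ have total credit at least $b\,w(U)$.

Call a cell \emph{thin} if it meets at most one leg of stage $j$. A slab holds at most $s_k/r_{j-1}$ nodes of a leg, so a thin cell has credit at most $s(A)$. It therefore suffices to show that the cells which are not both thin and good have total credit at most $\beta bW$.

\emph{Cells that are not thin.} Fix $k$, and put $s=s_k$ and $\rho=\rho_j$. Let $p$ count the pairs (leg, slab) such that the leg meets a non-thin cell in the slab. For such a pair, with center $u$, the cell contains a path with steps shorter than $s$ from distance at most $\rho$ to distance at least $7\rho$ from $u$. Choose one of its nodes at a distance in $[\rho+2is,\rho+(2i+1)s]$, for each $0\leq i<\rho/s$.

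Keep only the slabs of the more frequent parity. The remaining chosen nodes are pairwise at least $s$ apart: compare distances from $u$ within a pair, values of $\phi$ between slabs, and centers between legs. Fact~\ref{f:mst} gives $\tau\geq p\rho/4$. So the non-thin $k$-cells have credit at most $ps\leq32\tau q^{-b}$. Over all levels, this is at most $32bJ\tau q^{-b}\leq32bW/q$.

\emph{Thin cells that contain $o$.} There is at most one at each level, with credit at most $s_k\leq2^{15}W_j/q$. By the choice of $q$, these two kinds of cells have total credit at most $\beta bW/2$.

\emph{Cells with too much weight outside the core.} The values of $\phi$ on a leg lie in an interval of length $r_j/4$. The values outside the cores form intervals of length $2s_{k-1}$ with period $s_k$, and at most $r_j/s_k$ of these intervals meet the leg. So they hold mass at most $2r_j/q$ of each leg, and
\begin{equation}\label{eq:margin}
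\sum_{k\text{-cells }A}\mu_j(A\setminus A^\circ)\leq2^{16}W_j/q .
\end{equation}
To pass from $\mu_j$ to $w$, let $D_{j,k}=\sum_A\mu_j(A)\ln(w(A)/\mu_j(A))$, where $A$ ranges over the $k$-cells with $\mu_j(A)>0$. Then $0\leq D_{j,k}\leq W_j\ln(W/W_j)$, and
\[
D_{j,k}-D_{j,k-1}=\sum_A\mu_j(A)\,\mathrm{KL}\big(\mu_j(\cdot\mid A)\,\big\|\,w(\cdot\mid A)\big),
\]
where the divergence is between distributions on $(k-1)$-cells. Summed over $j$ and its assigned levels, these increments total at most $W\ln J$. The core of a $k$-cell is a union of $(k-1)$-cells. So Pinsker's inequality, Cauchy--Schwarz and \eqref{eq:margin} give
\[
\sum_{j,k,A}\mu_j(A)\frac{w(A\setminus A^\circ)}{w(A)}\leq bW\Big(\frac{2^{16}}q+\sqrt{\frac{\ln J}b}\Big)\leq\frac{\beta^2bW}2 .
\]
By Markov's inequality, the cells with $w(A\setminus A^\circ)>\beta w(A)$ have credit at most $\beta bW/2$. This proves {\sf(b)}. \qed

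\subsection{Proof of Lemma~\ref{l:pp}}

For a $k$-cell $A$, consider the edges that touch $A$ and have $\ell_e<s_k$. Say that $A$ is \emph{blocked} if no open path of these edges joins a node below its slab to a node above it. Put $\kappa(A)=-\log\Pp_c(A\text{ is blocked})$.

Let $k\geq1$, and number the $q$ sub-slabs of the slab of $A$ in order. Let $E_i$ be the event that all $(k-1)$-cells of $A$ in sub-slab $i$ are blocked. Let $Z$ be the event that all edges touching $A$ with $\ell_e\geq s_{k-1}$ are closed, and let $\gamma(A)$ be the total budget of those edges.

The $(k-1)$-cells in one sub-slab depend on disjoint sets of edges, as do cells in non-adjacent sub-slabs. All of them are independent of $Z$. A path with steps shorter than $s_{k-1}$ that crosses sub-slab $i$ must cross one of its cells. So $Z\cap E_i$ implies that $A$ is blocked. Thus, for $i\leq q/2$ and $i'=i+q/2$,
\begin{equation}\label{eq:pair}
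\kappa(A)\leq\gamma(A)-\log\Pp_c(E_i\cup E_{i'}).
\end{equation}
With $y_i=\sqrt{\Pp_c(E_i)\Pp_c(E_{i'})}$, the last probability is at least $2y_i-y_i^2\geq y_i$.

Suppose that $A$ is good and $\gamma(A)\leq1$. Its core contains a node $x$, which lies strictly between the sub-slabs $i$ and $i'$ for $i=1$ or $i=q/2$. On $Z\cap E_i\cap E_{i'}$, no open path from $x$ leaves $A$, and $o\notin A$. Hence $y_i^2/2\leq Q(c)\leq1/8$, and so $2y_i-y_i^2\geq\frac32y_i$ for this pair. Averaging \eqref{eq:pair} over the $q/2$ pairs gives, for every cell,
\[
\kappa(A)\leq\frac1q\sum_{(k-1)\text{-cells }A'\subseteq A}\kappa(A')+2\gamma(A)-\frac1q\mathbf 1\{A\text{ is good}\}.
\]
When $\gamma(A)>1$, the second copy of $\gamma(A)$ pays for the last term.

Multiply by $s(A)$ and sum over all cells. The $\kappa$ terms telescope. An edge touches at most two cells at each level, so $\sum_As(A)\gamma(A)\leq4q\,\ell\cdot c$. Therefore
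\[
\frac1q\sum_{A\text{ good}}s(A)\leq\sum_{0\text{-cells }A}\kappa(A)+8q\,\ell\cdot c .
\]
A $0$-cell is blocked if all its edges to lower slabs are closed. Under a uniform shift, an edge crosses a boundary between $0$-slabs with probability at most $\ell_e$. So for some shift, the sum over $0$-cells is at most $\ell\cdot c$. Apply Lemma~\ref{l:geo}{\sf(b)} with $U=V$. \qed

\subsection{Proof of Lemma~\ref{l:pi}}

The claimed bound is linear, so we may fix the shared randomness. Put $\mathcal H=\sum_e\ell_e\Hh(\Pi_e)$. Let $M_a$ be the transcript on the boundary of $\{\phi\leq a\}$. Since $\phi$ is $1$-Lipschitz, $\int\Hh(M_a)\,da\leq\mathcal H$.

For $k\geq1$, let $B_{a,k}=\{a+s_{k-1}<\phi\leq a+s_k-s_{k-1}\}$. We claim that
\begin{equation}\label{eq:chain}
\sum_{k\geq1}\int I(X_{B_{a,k}};M_a,M_{a+s_k})\,da\leq2\mathcal H .
\end{equation}
Split the integrand as $I(X_{B_{a,k}};M_a)+I(X_{B_{a,k}};M_{a+s_k}\mid M_a)$. For fixed $a$, the sets $B_{a,k}$ are disjoint and the inputs are independent. So the first terms sum to at most $\Hh(M_a)$.

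For the second terms, fix the upper end $t=a+s_k$. Both $X_{B_{a,k}}$ and $M_a$ are functions of the views in $\{\phi\leq t-s_{k-1}\}$. By Fact~\ref{f:cut}, these views are independent of $M_t$ given $M_{t-s_{k-1}}$. Hence
\[
I(X_{B_{a,k}};M_t\mid M_a)\leq\Hh(M_t\mid M_{t-s_k})-\Hh(M_t\mid M_{t-s_{k-1}}).
\]
The right side telescopes over $k$ to at most $\Hh(M_t)$. This proves \eqref{eq:chain}.

Put $I(A)=I(X_{A^\circ};\Pi_{\partial A})$. A boundary edge of a $k$-cell either leaves the slab, or lies inside it and has $\ell_e\geq s_k$. By independence of the inputs, the cells of one slab satisfy
\[
\sum_AI(A)\leq I(X_{B_{a,k}};M_a,M_{a+s_k})+\sum_{e\text{ inside the slab},\ \ell_e\geq s_k}\Hh(\Pi_e).
\]
Multiply by $s_k$, sum over slabs and levels, and average over the shift. By \eqref{eq:chain} and $\sum_{s_k\leq\ell_e}s_k\leq2\ell_e$, some shift has $\sum_As(A)I(A)\leq4\mathcal H$. Fix this shift.

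Call a cell \emph{quiet} if $o\notin A$ and $g(A)\leq4\beta w(A)$. Let $U$ be the set of nodes that lie in no quiet cell. The maximal quiet cells are disjoint, so Fact~\ref{f:acc} bounds the efficiency by $4\beta+w(U)/W$.

For a good cell, split $S_A$ into its core part and the rest. Fact~\ref{f:gauss} gives $g(A)\leq(4I(A)/d+2\beta)\,w(A)$. A good cell that meets $U$ is not quiet, so it has $I(A)>\beta d/2$. Lemma~\ref{l:geo}{\sf(b)} now gives $b(w(U)-\beta W)\leq8\mathcal H/(\beta d)$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{l:red}}

\paragraph{The function.}
The function has $m$ stages, where $m$ is chosen below. In each stage, a new hidden direction must be found in one large block of coordinates that all stages share.

Let $p'=\lfloor d/(2m)\rfloor$ and $p=d-mp'\geq d/2$. Write $x=(y,z_1,\dots,z_m)$ with $y\in\R^p$ and $z_j\in\R^{p'}$. Let $\pi(y)=y/\sqrt{1+\|y\|^2}$. Given unit vectors $u_j$ and vectors $\theta_j$ with $0.9\leq\|\theta_j\|\leq1.1$, put
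\[
a_j=\langle\theta_j,\pi(y)\rangle,\qquad t_j=\langle u_j,\pi(z_j)\rangle .
\]
Let $\chi_{r,r'}$ be a smooth nondecreasing function that equals $0$ up to $r$ and $1$ from $r'$ on. For a large absolute constant $B$, define
\begin{align*}
\Gamma_j&=\Big(1-\chi_{0,0.01}\Big(\sum_{i<j}(0.6-t_i)_+^2\Big)\Big)\big(1-\chi_{0.3,0.4}(t_j)\big),\\
\bar f(x)&=\frac{\|x\|^2}{40}-\sum_j\Gamma_j\big[a_j+\chi_{0.4,0.6}(a_j)(1+t_j)\big]-B\sum_j(t_j-0.1)_+^2 .
\end{align*}
On the support of $\Gamma_j$ we have $t_j\leq0.4$, and $t_i\geq0.5$ for all $i<j$. So the supports are disjoint. The inner sum in $\Gamma_j$ has a $2$-Lipschitz gradient in $t$, of norm at most $0.2$ wherever the sum is at most $0.01$. The first two derivatives of $\pi$ are bounded, and the last sum in $\bar f$ separates over blocks. Hence, for an absolute constant $C_0\geq1$, the function $\bar f$ is $C_0$-smooth, $\bar f(0)-\inf\bar f\leq C_0m$, and $\|\nabla(\Gamma_j\langle\xi,\pi(y)\rangle)\|^2\leq C_0\|\xi\|^2$ for all $\xi$.

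We claim that
\begin{equation}\label{eq:grad}
t_m<0.6\quad\Longrightarrow\quad\|\nabla\bar f(x)\|\geq1/40 .
\end{equation}
First, if $\gamma\geq1$, $0.9\leq\|\theta\|\leq1.1$ and $\langle\theta,\pi(y)\rangle\leq0.6$, then
\begin{equation}\label{eq:block}
\big\|y/20-\gamma\nabla\langle\theta,\pi(y)\rangle\big\|\geq1/40 .
\end{equation}
To see this, put $r=\sqrt{1+\|y\|^2}$. The Jacobian of $\pi$ scales the radial direction by $r^{-3}$ and the others by $r^{-1}$. If $r\leq2$, the norm is at least $0.9/8-\sqrt3/20>1/40$. If $r>2$, the radial coordinate of $\theta$ is at most $0.7$. When that coordinate is nonpositive or $\gamma/r\leq1/20$, the radial component in \eqref{eq:block} is at least $\sqrt3/20-0.7/80$. Otherwise the tangential part of $\theta$ has norm at least $1/2$, and the tangential component is at least $1/40$.

Now let $j$ be the first index with $t_j<0.6$. If $t_j\geq0.2$, apply \eqref{eq:block} to $z_j$, where $\gamma\geq0.2B-O(1)\geq1$. If $t_j<0.2$, then $\Gamma_j=1$ and $\partial\Gamma_j/\partial t_j=0$. In that case, apply \eqref{eq:block} to $y$ if $a_j\leq0.6$, and to $z_j$ otherwise. This proves \eqref{eq:grad}.

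\paragraph{The instance.}
Normalize $w(V)=1$. Put $g^2=16000K\epsilon^2$, $m=\lfloor L\Delta/(C_0^2g^2)\rfloor$ and $\varsigma^2=\sigma^2/(C_0g^2)$. Node $v$ receives the gradient of
\[
nw_v\bar f(x)-\sqrt{nw_v}\,\varsigma\sum_j\Gamma_j\langle\xi_j,\pi(y)\rangle,
\]
with fresh independent $\xi_j\sim\mathcal N(0,I_p/p)$ for each query. After each function $F$ is rescaled to $\frac{C_0g^2}LF(\frac{Lx}{C_0g})$, the assumptions hold with $L_v=nw_vL$, $\sigma_v^2=nw_v\sigma^2$ and $\Delta_v\leq nw_v\Delta$. We work in the unscaled variables. By \eqref{eq:grad} and Markov's inequality, the output has $t_m\geq0.6$ with probability at least $0.9$.

Put $H=\lceil2T/m\rceil$ and $\Xi=nH/\varsigma^2$. Since $\sigma^2/\epsilon^2=nT/N$, we have $m=\Theta(N/K)$ and $\Xi=\Theta(K^2)$. Draw independent uniform $u_j$ and $\theta_j\sim\mathcal N(0,I_p/p)$. Call an event \emph{negligible} if its probability is at most $(nT)^{O(1)}e^{-\Omega_K(p')}$. As $p'\geq C_K\log(nT)/4$, a large $C_K$ makes this smaller than any prescribed function of $K$. A violation of the bounds on $\|\theta_j\|$ is negligible.

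\paragraph{Finishing a stage reveals the sum of the noise.}
Stage $1$ starts at iteration $1$. Stage $j$ ends at its first iteration in which some query has $a_j>0.4$, and stage $j+1$ starts at the next iteration. Treat the output as a query at iteration $T+1$.

Consider an ideal run, in which queries in stage $j$ are answered with $t_i$ replaced by $0$ for all $i\geq j$, except in the factor $1+t_j$. In this run, the queries up to the end of stage $j$ are independent of $u_j,\dots,u_m$. By concentration on the sphere, all of them have $t_i\leq0.1$ for $i\geq j$, outside a negligible event. Outside that event the ideal and real runs coincide. So with probability at least $0.8$, all $m$ stages end by iteration $T$. When they do, at least half of them last at most $H$ iterations.

Fix $j$. Let $\xi_{v,1},\dots,\xi_{v,H}$ be the copies of $\xi_j$ at node $v$ in the first $H$ iterations from the start of stage $j$, adding unused copies if necessary. Put
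\[
X_v=\sqrt{p/H}\sum_i\xi_{v,i},\qquad S=\sum_v\sqrt{w_v}X_v,\qquad O_{v,i}=\frac{\sqrt{nw_v}}{\varsigma}\,\theta_j+\xi_{v,i}.
\]
The $X_v$ are independent standard Gaussians, and are independent of the past and of all hidden vectors.

In the ideal run, the past is independent of $\theta_j$. Continue stage $j$ for up to $H$ iterations with the term $\chi_{0.4,0.6}(a_j)$ deleted. The resulting queries agree with those of the ideal run up to the end of the stage, and they depend on $\theta_j$ and the $\xi_{v,i}$ only through the $O_{v,i}$. A covariance calculation shows that
\[
\theta_j-\sqrt{\Xi/p}\,S\sim\mathcal N\big(0,(1+\Xi)I_p/p\big)
\]
is independent of all the $O_{v,i}$. So, outside a negligible event, its inner product with $\pi(y)$ is at most $0.1$ for all these queries, and also $\|S\|\leq2\sqrt p$. If the stage lasts at most $H$ iterations, any query that ends it then satisfies
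\begin{equation}\label{eq:corr}
\langle S,\pi(y)\rangle\geq0.3\sqrt{p/\Xi}.
\end{equation}

\paragraph{The summation protocol.}
The shared randomness consists of a uniform $j\leq m$, all hidden vectors, all coins of the optimizer, and all noise before stage $j$. If the hidden vectors violate the norm bounds, or stage $j$ does not start by iteration $T$, the root outputs $\hat Y=0$ without communication. Otherwise each node privately samples its noise conditionally on its input $X_v$, and the nodes simulate the real run from the start of stage $j$.

Before each iteration's queries are answered, the nodes check over the MST whether any query has $a_j>0.4$. If so, they stop. One such $\pi(y)$ is rounded to a $(0.1/\sqrt\Xi)$-net of the unit ball and passed to the root, which outputs it as $\hat Y$. If this does not happen within $H$ iterations and by iteration $T$, they stop with $\hat Y=0$.

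On each MST edge, this extra traffic is determined by a stopping time, a flag and one net point. Its entropy is $O(\log T)+O_K(p)=O_K(p)$.

The stages occupy disjoint time intervals. So the simulated messages on $e$ have expected charge at most $c_edN/m=O_K(c_ep)$. A nonempty list of time-stamped messages can be encoded within a constant multiple of its charge. If the list is nonempty with probability $\zeta$, this indicator has entropy at most $2\zeta\log n+2n^{-2}$, and the headers pay for the first term. Since $\ell_e\leq\tau$, we obtain $\sum_e\ell_e\Hh(\Pi_e)=O_K(p(\ell\cdot c+\tau))$.

By \eqref{eq:corr}, outside a negligible event, $\langle S,\hat Y\rangle$ is at least $0.1\sqrt{p/\Xi}$ when the stage ends in time, and is zero otherwise. The stage ends in time with probability at least $0.4$. By Cauchy--Schwarz, an event of probability $\zeta'$ contributes at least $-\sqrt{p\zeta'}$ to the expectation. So $\E\langle S,\hat Y\rangle\geq0.02\sqrt{p/\Xi}$ when $C_K$ is large. Since $\|\hat Y\|\leq1$, the efficiency is at least $0.0004/\Xi=\Omega(K^{-2})$. \qed

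\subsection{Proof of Theorem~\ref{t:iso}}\label{a:iso}

By Fact~\ref{f:dual} and Lemmas~\ref{l:conv} and~\ref{l:perc}, it suffices to find, for all prices, a plan of price $O(\ell\cdot c)$. Since $\psi(1)\geq1$, we have $\tau\leq2\,\ell\cdot c$.

\paragraph{Short tours.}
For an integer $s\geq1$, let $\rho_s(v)$ be the least radius of a closed ball around $v$ that contains $\min\{s,n\}$ nodes. On a tour of length at most $2\tau$, this radius is at most the length of the next $s-1$ steps. Hence $\sum_v\rho_s(v)\leq2s\tau$.

Scan the nodes by increasing $\rho_s$. Select $v$ as a \emph{center} if its distance to all earlier centers exceeds $4\rho_s(v)$. Every $v$ is then within $4\rho_s(v)$ of a center, and distinct centers $u,u'$ are more than $4\max\{\rho_s(u),\rho_s(u')\}$ apart. We claim that the MST of the centers has weight $\tau_s\leq8\,\ell\cdot c/\psi(s)$. This is trivial for one center, so assume there are several.

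Consider the values of $t$ for which the centers have at least two $2t$-clusters. For each such cluster $D$, let $A_{D,t}=\{\dist(\cdot,D)\leq t\}$. For fixed $t$ these sets are disjoint. By Fact~\ref{f:mst}, the pairs $(D,t)$ have total measure at least $\tau_s/2$.

If $|A_{D,t}|<s$, then $D$ is a single center $u$ and $t<\rho_s(u)$. That center stays isolated until $t=2\rho_s(u)$, so these pairs have at most half of the measure. The complement of $A_{D,t}$ always has at least $s$ nodes, because it contains the ball of radius $\rho_s(u')$ around any center $u'\notin D$. So $c(\partial A_{D,t})\geq\psi(s)$ on a set of pairs of measure at least $\tau_s/4$. An edge $e$ lies in $\partial A_{D,t}$ on a set of pairs of measure at most $2\ell_e$. The claim follows.

Attach each point of a set $U$ to its nearest center and use depth-first search. This orders $U$ so that the consecutive distances sum to at most
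\begin{equation}\label{eq:tour}
16\,\ell\cdot c/\psi(s)+8\sum_{v\in U}\rho_s(v).
\end{equation}

\paragraph{The plan.}
Put $m_i=4^{2^i}$, $n_i=2^{2^i-1}$ and $U_0=V\setminus\{o\}$. In phase $i$, order $U_i$ as in \eqref{eq:tour} with $s=n_i$. If $|U_i|\geq m_i$, split it into consecutive groups with sizes in $[m_i,2m_i)$. Otherwise use a single group, and let this phase be the last. Choose a uniformly random representative in each group. Link every other member to its neighbor in the direction of the representative, at rate $2^{i+1}+i+3$. The representatives form $U_{i+1}$, except that after the last phase the representative is linked to $o$ at rate $1$ and $U_{i+1}=\emptyset$.

A path to the root has fewer than $2m_i$ arcs from phase $i$, and they contribute at most $2^{-i-2}$ to $\sum_a2^{-R_a}$. So this is a plan. Also $\Pp(v\in U_i)\leq\prod_{i'<i}1/m_{i'}=n_i^{-2}$. By \eqref{eq:tour}, the expected price is at most
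\[
\tau+C\sum_{i\geq0}2^i\Big(\frac{\ell\cdot c}{\psi(n_i)}+\frac{\tau}{n_i}\Big).
\]
Since $\psi$ is nondecreasing, $\sum_i2^i/\psi(n_i)\leq2\sum_k1/\psi(2^k)\leq2$. Hence the expected price is $O(\ell\cdot c)$, and some outcome has at most this price. \qed

\end{document}
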